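# Sharp Approximation Rates for Distance Kernels on Doubling Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanguy builds universal kernels on a compact metric space by applying a Taylor or radial kernel to the distances to a family of landmarks. We ask how large an RKHS norm these kernels need in order to approximate Lipschitz functions within $\varepsilon$. We find the worst-case answer, up to constants in the exponent, for doubling spaces and for a fixed regular outer kernel such as the Gaussian. With well-chosen landmarks and weights, the norm $\exp(C\log^2(1/\varepsilon))$ suffices. On an explicit example, no choice of landmarks or weights does better. With Tanguy's weights $q^{-n}$, greedily ordered landmarks and $q$ bounded away from $1$, the worst case in dimension $d$ is instead $q^{\Theta(\varepsilon^{-d})}$. The main step is a sharp Jackson-type theorem: on a doubling space, polynomials of degree $O(\log(1/\varepsilon))$ in the distance functions reach accuracy $\varepsilon$.

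**Contents**

1. Introduction
2. Approximation by Polynomials in the Distances
3. Lower Bounds for Every Choice of Landmarks
4. The Cost of Geometric Weights

## 1 Introduction

### 1.1 Distance Kernels and Related Works

A common way to learn on a metric space is to describe each point by its distances to some landmarks, following Fréchet and Kuratowski [LB04, Wu+18]. Tanguy [Tan25], building on [CS10], turns this description into explicit kernels on any compact metric space. A dense sequence of landmarks with weights $q^{-n}$ gives a universal kernel. The $J$ centres of an $\eta$-covering give a tractable kernel $\hat k$, which approximates a continuous function $f$ with error at most

$$\varepsilon+\rho_0\,\|h[\varepsilon,f]\|_H \tag{1}$$

by [Tan25, Theorem 15]. Here $\rho_0$ is of order $\eta$ or $\sqrt\eta$, and $h[\varepsilon,f]$ is the $\varepsilon$-approximation of $f$ of least norm in the RKHS $H$ of an associated universal kernel. This norm is not estimated in [Tan25]. Its dependence on $q$ is left open there, with the suggestion that it grows quickly and that $\hat k$ is therefore preferable. The universality theorem for landmark kernels in [NAR26] is also qualitative.

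Euclidean results suggest that the norm should be very large. Ordinary polynomials on $[0,1]$ need degree of order $1/\varepsilon$ to approximate Lipschitz functions [DL93]. For a fixed Gaussian kernel, a norm polynomial in $1/\varepsilon$ is possible only for $C^\infty$ targets [SZ03]. The dual problem, which is to control Wasserstein distances by kernel norms, is studied in the Euclidean setting in [VG23, Peg26].

We show that polynomials in distance functions converge exponentially fast on every doubling space, and we construct examples showing that this is the limit of the method. To our knowledge, neither statement was known.

The proofs borrow several ideas. Trees of nets come from nearest-neighbour search [KL04, HM06], and trees with smooth gates from [JJ94]. Removing a logarithmic loss from a composition of approximants is the theme of robust polynomials [BNRW07, She13], and interleaving recursion with error reduction appears in [HMW03]. Those results concern nearly Boolean inputs. We need a version for arbitrary real inputs, which we prove directly. Our main lower bound starts from the classical fact that the parity of $n$ bits has degree $n$ [MP69].

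### 1.2 Setting and Elements of RKHS Theory

Throughout, $(X,d_X)$ is a compact metric space **of diameter at most $1$**, and

$$\mathcal L:=\{f:X\to\mathbb R\;:\;\|f\|_\infty\le1,\ \operatorname{Lip}(f)\le 1\}.$$

A set is an *$\eta$-covering* if the closed balls of radius $\eta$ around its points cover $X$. It is *$r$-separated* if its mutual distances exceed $r$. We write $\mathcal N(r)$ for the largest size of an $r$-separated set.

The space is *$\Lambda$-doubling* if each closed ball is covered by $\Lambda$ closed balls of half the radius. In that case, an $r$-separated subset of a ball of radius $2^lr$ has at most $\Lambda^{l+1}$ points. Compact subsets of Riemannian manifolds and of finite-dimensional normed spaces are doubling.

**Definition 1.** A *regular profile* is a function $K$ of one of the following two types, for some constant $C_K$.

- *Taylor:* $K(t)=\sum_m a_mt^m$ has radius of convergence greater than $1$, and $a_m\ge (m+2)^{-C_K(m+1)}$ for all $m$.
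- *Radial:* $K(t)=\int e^{-st}\,\mathrm d\mu(s)$, where $\mu$ is a finite measure on $[0,\infty)$ with $\mu((0,\infty))>0$, and $\int s^m\,\mathrm d\mu\le(m+2)^{C_K(m+1)}$ for all $m$.

The exponential, Gaussian and inverse multiquadric profiles are regular.

**Definition 2.** Let $\nu$ be a Borel probability measure on $X$, called the *landmark measure*, and set $\varphi(x):=d_X(x,\cdot)\in L^2(\nu)$. The *distance kernel* associated to $K$ and $\nu$ is

$$k(x,y):=K(\langle\varphi(x),\varphi(y)\rangle)\quad\text{(Taylor)},\qquad k(x,y):=K(\|\varphi(x)-\varphi(y)\|^2)\quad\text{(radial)}.$$

The map $\varphi$ is $1$-Lipschitz and takes values in the unit ball. As in [Tan25], a *basis* is a dense sequence $(x_n)_{n\ge0}$. We single out three kernels, of which the first two are those of [Tan25]:

- $k_q$, for $q>1$, has $\nu=\sum_n(1-q^{-2})q^{-2n}\delta_{x_n}$;
- $\hat k$ has $\nu$ uniform on an $\eta$-covering with $J$ points;
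- $k_*$ has $\nu=\sum_n\frac1{(n+1)(n+2)}\delta_{x_n}$.

A basis is *greedy* if each point is as far as possible from the previous ones [Gon85]. For a greedy basis, let $G(r)$ be the shortest initial segment that is an $r$-covering. It is $r$-separated, so it has at most $\mathcal N(r)$ points.

**Definition 3.** For a continuous kernel $k$ with RKHS $H$, and for $\varepsilon\ge0$, the *approximation costs* are

$$A_k(\varepsilon,f):=\inf\{\|h\|_H:\ h\in H,\ \|f-h\|_\infty\le\varepsilon\},\qquad A_k(\varepsilon):=\sup_{f\in\mathcal L}A_k(\varepsilon,f).$$

Thus $A_k(\varepsilon,f)$ is the norm appearing in (1). For a finite signed measure $\sigma$, the mean embedding $M_k(\sigma):=\int k(\cdot,x)\,\mathrm d\sigma(x)$ satisfies $\int h\,\mathrm d\sigma=\langle h,M_k(\sigma)\rangle_H$ and $\|M_k(\sigma)\|^2=\iint k\,\mathrm d\sigma\,\mathrm d\sigma$.

A *distance polynomial* with landmarks in a finite set $Y\subset X$ is a formal polynomial $p=\sum_\alpha c_\alpha t^\alpha$ in variables $(t_y)_{y\in Y}$. It is evaluated at $z\in X$ by setting $t_y=d_X(z,y)$. We use two submultiplicative norms, the second when the points of $Y$ are atoms of $\nu$:

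$$[p]:=\sum_\alpha|c_\alpha|,\qquad [p]_\nu:=\sum_\alpha|c_\alpha|\prod_{y\in Y}\nu(\{y\})^{-\alpha_y/2}.$$

The positive constants $c$ and $C$ may change from line to line.

### 1.3 Paper Outline and Contributions

The table summarises the main bounds for a regular profile, small $\varepsilon$, and doubling spaces with $\mathcal N(r)=O(r^{-d})$. Its upper bounds on costs use a greedy basis. The examples exist for every $d>0$.

| Quantity | Upper bound on every such space | Lower bound on an example |
|---|---|---|
| Degree needed for accuracy $\varepsilon$ | $C\log(1/\varepsilon)$ | $d\log_2(1/\varepsilon)-C$ |
| $A_k(\varepsilon)$ | $\exp(C\log^2(1/\varepsilon))$ for $k=k_*$ | $\exp(\frac d2\log^2(1/\varepsilon))$ for every $\nu$ |
| $A_{k_q}(\varepsilon)$, with $q\ge q_0>1$ | $q^{C\varepsilon^{-d}}$ | $c\,q^{c\varepsilon^{-d}}$ for every basis |

**Upper bounds in Section 2.** Theorem 8 gives the degree bound, with landmarks in any prescribed covering. Corollary 9 deduces the bound for $k_*$. It also shows that $\hat k$ reaches accuracy $O(\eta)$ with norm $\exp(C\log(1/\eta)\log(J/\eta))$. Theorem 10 shows that on any $N$-point metric space, with no doubling assumption, degree $O(\log^2N)$ represents every function exactly.

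**Lower bounds in Section 3.** Theorem 12 gives the first two lower bounds of the table on a Cantor set. Corollary 13 transfers them to a bi-Lipschitz deformation of a Euclidean cube. Proposition 14 gives a space on which the bound (1) tends to infinity as the covering is refined.

**Geometric weights in Section 4.** Theorem 15 gives the last row of the table. It settles the dependence on $q$ in the worst case and confirms the advantage of $\hat k$ suggested in [Tan25]. Theorem 16 concerns Gaussian and entire Taylor profiles. It shows that the cost of $k_q$ is superpolynomial on *every* space with $\mathcal N(r)\ge cr^{-d}$, including $[0,1]$.

**Scope.** Our constants depend on the doubling constant, and we do not optimise this dependence. The profile is fixed, so the lower bounds do not cover a bandwidth that shrinks with $\varepsilon$. Nor do they cover non-smooth profiles such as that of the Laplace kernel. We do not know whether Theorem 8 holds under the sole assumption $\mathcal N(r)=O(r^{-d})$.

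## 2 Approximation by Polynomials in the Distances

We start with two lemmas. The first is the standard dual description of the cost. The second turns polynomial approximation into a bound on the cost.

**Lemma 4.** *Let $k$ be a continuous kernel, $f\in\mathcal C(X)$ and $\varepsilon,R\ge0$. Then $A_k(\varepsilon,f)\le R$ if and only if every finite signed measure $\sigma$ satisfies*

$$\int f\,\mathrm d\sigma\le\varepsilon\|\sigma\|_{TV}+R\,\|M_k(\sigma)\|.$$

*Proof.* The ball of radius $R$ of $H$ is bounded and equicontinuous in $\mathcal C(X)$. It is weakly compact in $H$, so it is compact in $\mathcal C(X)$. Hence a finite cost is attained, and the sum of this ball and the closed $\varepsilon$-ball of $\mathcal C(X)$ is closed and convex. The right-hand side is the support function of that sum, and the Hahn–Banach theorem concludes. ∎

**Lemma 5.** *Let $k$ be a distance kernel with regular profile $K$. Suppose that every $f\in\mathcal L$ is within $\varepsilon\ge0$ of a distance polynomial $p$ with $\deg p\le m$ and $[p]_\nu\le R$. Then*

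$$A_k(C\varepsilon)\le(m+2)^{C(m+1)}R,$$

*where $C\ge1$ depends only on $K$.*

*Proof.* **Taylor profiles.** The map $\bigoplus_l\sqrt{a_l}\,\varphi^{\otimes l}$ is a feature map for $k$. For an atom $y$ of $\nu$, the unit vector $e_y:=\nu(\{y\})^{-1/2}\mathbf 1_{\{y\}}$ satisfies $d_X(z,y)=\nu(\{y\})^{-1/2}\langle e_y,\varphi(z)\rangle$. Pairing the feature map with $e_{y_1}\otimes\dots\otimes e_{y_l}$ gives

$$\Big\|\prod_{i=1}^l d_X(\cdot,y_i)\Big\|_H\le a_l^{-1/2}\prod_{i=1}^l\nu(\{y_i\})^{-1/2}.$$

Therefore $A_k(\varepsilon)\le R\max_{l\le m}a_l^{-1/2}$.

**Radial profiles.** Choose $I=[s_0,s_1]\subset(0,\infty)$ with $\mu(I)>0$. Let $k'$ be the distance kernel with the same $\nu$ and Taylor profile $e^{2s_0t}$. The first case bounds $R':=A_{k'}(\varepsilon)$. With $g_s:=e^{-s\|\varphi\|^2}\le1$, every $\sigma$ satisfies

$$\|M_k(\sigma)\|^2=\int\sum_l\frac{(2s)^l}{l!}\Big\|\int\varphi^{\otimes l}g_s\,\mathrm d\sigma\Big\|^2\mathrm d\mu(s)\ \ge\ \int_I\|M_{k'}(g_s\sigma)\|^2\,\mathrm d\mu(s).$$

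So some $s\in I$ has $\|M_{k'}(g_s\sigma)\|\le\mu(I)^{-1/2}\|M_k(\sigma)\|$. For $f\in\mathcal L$, we have $f/g_s\in C_1\mathcal L$ with $C_1:=e^{s_1}(1+2s_1)$. Lemma 4 for $k'$ yields

$$\int f\,\mathrm d\sigma=\int\frac f{g_s}\,g_s\,\mathrm d\sigma\le C_1\varepsilon\|\sigma\|_{TV}+C_1R'\mu(I)^{-1/2}\|M_k(\sigma)\|.$$

We conclude by Lemma 4 for $k$. ∎

### 2.1 Locating a Point with a Tree of Landmarks

Let $X$ be $\Lambda$-doubling, and set $B:=\Lambda^5$ and $r_i:=2^{-i}$. Fix a depth $n\ge1$ and a root $y_\varnothing\in X$. For $1\le i\le n$, fix a set $Y_i$ that is $r_i$-separated and is a $2r_i$-covering.

We attach a landmark $y_w$ to each word $w$ of length $|w|\le n$ over $\{1,\dots,B\}$. Suppose that $y_w$ is defined and $|w|=i<n$. Between $1$ and $B$ points of $Y_{i+1}$ lie within distance $5r_i$ of $y_w$. We list all of them, with repetitions if needed, as $y_{w1},\dots,y_{wB}$, and we set

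$$u^w_a(z):=\frac{d_X(z,y_{wa})-d_X(z,y_w)}{5r_i},\qquad 1\le a\le B.$$

This distance polynomial has degree at most one, is $2^i$-Lipschitz, and satisfies $[u^w_a]\le2^i$. By the triangle inequality, **it takes values in $[-1,1]$ on all of $X$**. It thus magnifies the scale $r_i$ near $y_w$ without becoming large elsewhere. Ordinary affine functions cannot do this, which explains the gain over Euclidean rates.

We call a letter $a$ *good* for $u\in[-1,1]^B$ if $u_a\le\min_bu_b+\frac15$.

**Lemma 6.** *Let $w=w_1\cdots w_j$ be a word and $z\in X$.*

i) *Every word $w'$ extending $w$ satisfies $d_X(y_w,y_{w'})\le10r_j$.*

ii) *If each letter $w_i$ is good for $u^{w_1\cdots w_{i-1}}(z)$, then $d_X(z,y_w)\le4r_j$.*

*Proof.* Item i) follows by summing $5r_i$ over $i\ge j$.

For ii), we use induction on the length, the empty word being trivial. Suppose that $d_X(z,y_w)\le4r_j$. Some $y\in Y_{j+1}$ has $d_X(z,y)\le2r_{j+1}=r_j$. This point is within $5r_j$ of $y_w$, so it is one of the $y_{wb}$. A good letter $a$ therefore satisfies $d_X(z,y_{wa})\le r_j+\frac15\cdot5r_j=4r_{j+1}$. ∎

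We now choose the letters smoothly. Take a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac15,\infty)$, and define

$$\chi_a(u):=\frac{\prod_b\psi(u_a-u_b)}{\sum_{a'}\prod_b\psi(u_{a'}-u_b)}.$$

The denominator is at least $1$. Hence $(\chi_a)_a$ is a smooth partition of unity, and $\chi_a(u)>0$ only if $a$ is good for $u$.

Treating the $u^w_a$ as independent variables, we define on the cube $Q_j:=\prod_{|w|<j}[-1,1]^B$ the *soft tree*

$$\chi_w(u):=\prod_{i=1}^j\chi_{w_i}(u^{w_1\cdots w_{i-1}}),\qquad|w|=j.$$

The family $\chi^{(j)}:=(\chi_w)_{|w|=j}$ is again a partition of unity.

### 2.2 Approximating Soft Trees in Linear Degree

Approximating the $n$ factors of $\chi_w$ one by one requires each of them to become more accurate as $n$ grows, which gives a superlinear degree. The next result avoids this loss. Lipschitz constants on cubes refer to the supremum norm.

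**Proposition 7.** *There is a constant $C$, depending only on $B$ and $\psi$, with the following property. Let $1\le j\le n$ and $g=\sum_{|w|=j}c_w\chi_w$ with $|c_w|\le1$. Then $g=p+e$ on $Q_j$, where $p$ is a polynomial and*

$$\deg p\le Cn,\qquad \|e\|_\infty\le\frac1{10n},\qquad\operatorname{Lip}(e)\le\frac1{10n}.$$

*Proof.* For a finite family $F=(F_a)_a$ of functions on a cube, set $|F|:=\sup_u\sum_a|F_a(u)|$. Given a second family $F'$, take one copy $u^a$ of its variables for each index $a$, and define

$$(F\star F')_{a,a'}:=F_a(u)\,F'_{a'}(u^a).$$

This operation is bilinear and satisfies $|F\star F'|\le|F|\,|F'|$. The degree of $F\star F'$ is at most the sum of the degrees. Moreover $\chi^{(2j)}=\chi^{(j)}\star\chi^{(j)}$ and $|\chi^{(j)}|=1$.

We say that a family $F$ with $|F|\le1$ has *type* $(m,\tau)$ if $F=\sum_{l\ge0}P_l$ for polynomial families $P_l$ such that

$$\deg P_l\le m+l,\qquad\sum_{l\ge1}(1+l/\tau)^8\,|P_l|\le1.$$

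These conditions imply $|P_0|\le2$.

*Initialisation.* The functions $\chi_a(\cos\theta_1,\dots,\cos\theta_B)$ are smooth and periodic. The Chebyshev coefficients of $\chi^{(1)}$ therefore decay faster than any power. If $S_l$ collects the terms of total degree $l$, there is an integer $m_0\ge0$ with $\sum_{l>m_0}(1+l)^8|S_l|\le1$. Taking $P_0=\sum_{l\le m_0}S_l$ and $P_l=S_{m_0+l}$ for $l\ge1$ shows that $\chi^{(1)}$ has type $(m_0,1)$.

*Induction step.* Let $F$ have type $(m,\tau)$, and set $t:=\lceil\tau\rceil$. We claim that $F\star F$ has type $(2m+t,\frac32\tau)$.

Write $F\star F=\sum_lR_l$ with $R_l:=\sum_{i+i'=l}P_i\star P_{i'}$. Then $\deg R_l\le2m+l$. The weight $(1+l/\tau)^8$ is submultiplicative in $l$, so

$$\sum_{l\ge0}(1+l/\tau)^8|R_l|\le(2+1)^2=9.$$

Regroup the series as $P'_0:=\sum_{l\le t}R_l$ and $P'_l:=R_{t+l}$ for $l\ge1$. Since

$$\frac32\Big(1+\frac{l}{3\tau/2}\Big)=\frac32+\frac l\tau\le1+\frac{t+l}\tau,$$

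we obtain $\sum_{l\ge1}(1+\frac l{3\tau/2})^8|P'_l|\le9\,(2/3)^8<1$. This proves the claim.

*Truncation.* Choose $n'=2^s$ with $n\le n'<2n$. By induction, $\chi^{(n')}$ has type $(m_s,\tau_s)$, where $\tau_s=(3/2)^s$ and $m_{i+1}\le2m_i+2(3/2)^i$. Since $\sum_i(3/4)^i=4$ and $(3/2)^8\le32$, we have

$$m_s\le L:=(m_0+4)\,n',\qquad\tau_s^8\le(n')^5.$$

Extend the coefficients to words of length $n'$ by $c_{ww'}:=c_w$. This does not change $g$. Let $(P_l)$ be the expansion of $\chi^{(n')}$, and set

$$g_l:=\sum_wc_wP_{l,w},\qquad p:=\sum_{l\le L}g_l,\qquad e:=\sum_{l>L}g_l.$$

Then $\deg p\le2L\le Cn$. For $l>L$, we have $\deg g_l\le2l$ and $\|g_l\|_\infty\le|P_l|$.

A polynomial $P$ of degree $D$ on a cube $Q=[-1,1]^V$ is $2D^2\|P\|_\infty$-Lipschitz, whatever the value of $V$. Indeed, Markov's inequality on the segment from $u$ to $u'$ gives $|\nabla P(u)\cdot(u'-u)|\le2D^2\|P\|_\infty$ for $u,u'\in Q$. Any $v\in Q$ can be written as $\frac12(v-u)-\frac12(-v-u)$, so the same bound holds for $|\nabla P(u)\cdot v|$.

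Consequently, both $\|e\|_\infty$ and $\operatorname{Lip}(e)$ are at most

$$\sum_{l>L}8l^2|P_l|\le\frac{8\tau_s^8}{L^6}\le\frac{8(n')^5}{(4n')^6}\le\frac1{10n}.$$

Setting to zero the variables that do not belong to $Q_j$ completes the proof. ∎

### 2.3 Exponential Convergence on Doubling Spaces

The error in Proposition 7 is only of order $1/n$. However, it is small in Lipschitz norm. We can therefore approximate the error in turn with the same tree, and repeat indefinitely without raising the degree.

**Theorem 8.** *Let $X$ be $\Lambda$-doubling, $\eta\in(0,\frac12]$, and let $Y$ be a finite $\eta$-covering. For every $f\in\mathcal L$, there is a distance polynomial $p$ with landmarks in $Y$ such that*

$$\|f-p\|_\infty\le16\eta,\qquad\deg p\le C\log(1/\eta),\qquad[p]\le\exp\big(C\log^2(1/\eta)\big),$$

*where $C$ depends only on $\Lambda$.*

*Proof.* Choose $n\ge1$ with $r_n/2<\eta\le r_n$. For $i\le n$, let $Y_i$ be a maximal $r_i$-separated subset of $Y$. It covers $X$ with radius $r_i+\eta\le2r_i$. We build the tree of Section 2.1 with a root in $Y$, and define

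$$f_j(z):=\sum_{|w|=j}f(y_w)\,\chi_w(u(z)),\qquad 0\le j\le n.$$

The function $f_0$ is the constant $f(y_\varnothing)$. By Lemma 6, $\|f-f_n\|_\infty\le4r_n\le8\eta$.

Writing $w^-$ for $w$ without its last letter, we have

$$f_j-f_{j-1}=5r_{j-1}\,g_j\circ u,\qquad g_j:=\sum_{|w|=j}\frac{f(y_w)-f(y_{w^-})}{5r_{j-1}}\,\chi_w.$$

The coefficients of $g_j$ lie in $[-1,1]$, so Proposition 7 gives $g_j=p_j+e_j$. We obtain

$$f=\tilde p+\tilde e+(f-f_n),\qquad\tilde p:=f_0+\sum_{j=1}^n5r_{j-1}\,p_j\circ u,\qquad\tilde e:=\sum_{j=1}^n5r_{j-1}\,e_j\circ u. \tag{2}$$

The map $u:X\to Q_j$ is $(1/r_{j-1})$-Lipschitz. Each of the $n$ terms of $\tilde e$ therefore has supremum norm and Lipschitz constant at most $1/(2n)$. Hence $2\tilde e\in\mathcal L$.

We now bound $[\tilde p]$. The polynomial $p_j$ has degree at most $m\le Cn$ in $V\le nB^n$ variables, and it is bounded by $2$ on $Q_j$. Its Chebyshev expansion has at most $(V+1)^m$ terms, with coefficients at most $2\cdot2^m$ in absolute value. The absolute values of the coefficients of the Chebyshev polynomial $T_l$ sum to at most $3^l$. Since $[u^w_a]\le2^n$, we get

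$$[p_j\circ u]\le2\big(6\cdot2^n(V+1)\big)^m,\qquad\text{and so}\qquad[\tilde p]\le e^{Cn^2}.$$

Finally, apply (2) to $2\tilde e$ in place of $f$, and iterate. This gives $f=\sum_{i\ge0}2^{-i}(\tilde p^{(i)}+b^{(i)})$, where $\|b^{(i)}\|_\infty\le8\eta$, $\deg\tilde p^{(i)}\le Cn$ and $[\tilde p^{(i)}]\le e^{Cn^2}$. The series $p:=\sum_i2^{-i}\tilde p^{(i)}$ converges coefficientwise, and its sum has the required properties. ∎

**Corollary 9.** *Let $X$ be $\Lambda$-doubling and let $K$ be a regular profile. There is a constant $C=C(\Lambda,K)$ such that the following hold.*

i) *For any $\eta$-covering with $J$ points and $\eta\le\frac12$,*

$$A_{\hat k}(C\eta)\le\exp\big(C\log(1/\eta)\log(J/\eta)\big).$$

ii) *For a greedy basis, $k_*$ is universal, and for all $\varepsilon\in(0,\frac12]$,*

$$A_{k_*}(\varepsilon)\le\exp\big(C\log^2(1/\varepsilon)\big).$$

*Proof.* Suppose that $\nu$ gives mass at least $\omega$ to each point of an $\eta$-covering. The polynomial of Theorem 8 satisfies $[p]_\nu\le\omega^{-\deg p/2}[p]$. Lemma 5 then gives

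$$A_k(C\eta)\le\exp\Big(C\log\frac1\eta\,\log\frac1{\omega\eta}\Big).$$

For i), take $\omega=1/J$. For ii), take $\eta=\varepsilon/C$ and the covering $G(\eta)$. It has at most $\mathcal N(\eta)\le\eta^{-C}$ points, so we may take $\omega=\frac12\eta^{2C}$. Universality follows because Lipschitz functions are dense in $\mathcal C(X)$. ∎

**A modulus of convexity on $\mathcal P(X)$.** Let $X$ and $k_*$ be as in Corollary 9 ii). Let $\pi\ne\pi'$ be probability measures at $1$-Wasserstein distance $W$. By Kantorovich duality, some $f\in\mathcal L$ satisfies $\int f\,\mathrm d(\pi-\pi')=W$. Lemma 4 with $\varepsilon=W/4$ gives

$$\|M_{k_*}(\pi-\pi')\|\ge\frac W{2A_{k_*}(W/4)}\ge\exp\big(-C\log^2(2/W)\big). \tag{3}$$

The functional $F(\pi):=\|M_{k_*}(\pi)\|^2$ satisfies

$$(1-t)F(\pi)+tF(\pi')-F((1-t)\pi+t\pi')=t(1-t)\|M_{k_*}(\pi-\pi')\|^2.$$

Thus (3) is a quantitative form of the strict convexity noted in [Tan25, Section 2.2].

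### 2.4 Arbitrary Finite Spaces

On finite spaces, a different argument gives a polylogarithmic degree with no dependence on the doubling constant. It uses the fact that any two points are the minimiser and the maximiser of some distance polynomial of degree one. This is the antipodality property of Danzer and Grünbaum [DG62].

**Theorem 10.** *Let $X$ have $N\ge2$ points and minimal distance $\delta$. Every function on $X$ equals a distance polynomial of degree at most $\lceil\log_2(2N)\rceil\,\lfloor\log_{3/2}(N+1)\rfloor$. If $K$ is regular and $\nu$ is uniform on $X$, then*

$$A_k(0)\le\exp\big(C\log^2N\,\log(N/\delta)\big),\qquad C=C(K).$$

*Proof.* Set $j:=\lceil\log_2(2N)\rceil$, $l_0:=\lfloor\log_{3/2}(N+1)\rfloor$ and $\beta:=3/\delta$. For $x\ne y$, consider

$$v(z):=\frac12+\frac{d_X(z,x)-d_X(z,y)}{2d_X(x,y)}.$$

It satisfies $0\le v\le1$, $v(x)=0$, $v(y)=1$ and $[v]+[1-v]\le\beta$.

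On distance polynomials of degree at most $l$, define the norm

$$\|p\|_l:=(3/2)^l\Big(\sum_{z\in X}|p(z)|+\beta^{-l}[p]\Big).$$

The properties of $v$ give

$$\|(1-v)p\|_{l+1}+\|vp\|_{l+1}\le\tfrac32\|p\|_l. \tag{4}$$

Let $\kappa(x)$ be the supremum of $|p(x)|$ over all $l\ge0$ and all $p$ with $\deg p\le l$ and $\|p\|_l\le1$. Constants show that $\kappa(x)\ge1/(N+1)$. Since $|p(x)|\le(2/3)^l$, only the values $l\le l_0$ matter. The supremum is therefore attained by some $l\le l_0$ and some $p_x$ with $p_x(x)=\kappa(x)$ and $[p_x]\le\beta^{l_0}$.

For $y\neq x$, evaluate $(1-v)p_x$ at $x$ and $vp_x$ at $y$. By the definition of $\kappa$ and by (4),

$$1+\frac{|p_x(y)|}{\kappa(y)}\le\|(1-v)p_x\|_{l+1}+\|vp_x\|_{l+1}\le\frac32.$$

The matrix $S_{yx}:=(p_x(y)/\kappa(y))^j$ thus has unit diagonal, and its other entries are at most $1/(2N)$ in absolute value. It is invertible, and its inverse has norm at most $2$ on $\ell^\infty$.

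Given $f$ with $\|f\|_\infty\le1$, solve $Sc=(f(y)\kappa(y)^{-j})_y$. Then $f$ equals $p:=\sum_xc_xp_x^j$, which satisfies $\deg p\le jl_0$ and $[p]\le2N(N+1)^j\beta^{jl_0}$. Since $[p]_\nu\le N^{jl_0/2}[p]$, Lemma 5 with $\varepsilon=0$ gives the second claim. ∎

For Hamming cubes, degree $\log_2N$ is necessary by Lemma 11 below. We leave open the gap between $\log N$ and $\log^2N$.

## 3 Lower Bounds for Every Choice of Landmarks

### 3.1 Affine Cubes

We say that distinct points $(\xi_x)_{x\in\{0,1\}^n}$ of $X$ form an *affine cube* if, for every $z\in X$, the map $x\mapsto d_X(\xi_x,z)$ is affine. In that case $\varphi(\xi_x)=\varphi(\xi_0)+\sum_ix_ib_i$ for some vectors $b_i\in L^2(\nu)$. Each $\|b_i\|$ is at most the length of an edge of the cube in direction $i$. The *parity measure* of the cube is

$$\sigma:=2^{-n}\sum_x(-1)^{x_1+\dots+x_n}\delta_{\xi_x}.$$

**Lemma 11.** *The parity measure of an affine cube of dimension $n\ge1$ annihilates all distance polynomials of degree less than $n$. For any distance kernel with regular profile $K$,*

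$$\|M_k(\sigma)\|\le(n+2)^{Cn}\prod_{i=1}^n\|b_i\|,\qquad C=C(K).$$

*Proof.* On the cube, a distance polynomial of degree less than $n$ is a sum of monomials in $x$, each of which misses a variable. This proves the first claim. For the second, we may assume that no $b_i$ is zero, since otherwise $M_k(\sigma)=0$.

**Taylor profiles.** Fix $\gamma>0$ such that $(1+\gamma)^2$ is less than the radius of convergence. Set $v_t:=\varphi(\xi_0)+\sum_it_ib_i$, which lies in the unit ball for $t\in[0,1]^n$. Then

$$\|M_k(\sigma)\|^2=4^{-n}\int_{[0,1]^{2n}}\partial_{t_1}\cdots\partial_{t_n}\partial_{t'_1}\cdots\partial_{t'_n}K(\langle v_t,v_{t'}\rangle)\,\mathrm dt\,\mathrm dt'.$$

Around any point of $[0,1]^{2n}$, consider the complex polydisc with radius $\gamma/(n\|b_i\|)$ in the variables $t_i$ and $t_i'$. The polynomial $\langle v_t,v_{t'}\rangle$ has modulus at most $(1+\gamma)^2$ there. Cauchy's estimate bounds the integrand by $K((1+\gamma)^2)\,(n/\gamma)^{2n}\prod_i\|b_i\|^2$.

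**Radial profiles.** Let $Z$ be a standard Gaussian vector in the span of the $b_i$. For $v$ in this span, $e^{-s\|v\|^2}=\mathbb E\,e^{\mathrm i\sqrt{2s}\langle Z,v\rangle}$. Hence

$$\|M_k(\sigma)\|^2=\int\mathbb E\prod_{i=1}^n\Big|\frac{1-e^{\mathrm i\sqrt{2s}\langle Z,b_i\rangle}}2\Big|^2\mathrm d\mu(s)\le\int(s/2)^n\,\mathrm d\mu(s)\cdot\mathbb E\prod_{i=1}^n\langle Z,b_i\rangle^2.$$

By Hölder's inequality, the last expectation is at most $(2n)^n\prod_i\|b_i\|^2$. The moment bound of Definition 1 concludes. ∎

### 3.2 Showing that the Rates are Optimal

Fix $d>0$, and set $\theta:=2^{-1/d}$ and $\lambda_i:=(1-\theta)\theta^{i-1}$. Let $\mathcal C_d$ be the set of binary sequences $(x_i)_{i\ge1}$ with the metric $\sum_i\lambda_i|x_i-y_i|$. Two sequences that first differ at index $i$ are at a distance between $(1-\theta)\theta^{i-1}$ and $\theta^{i-1}$. Therefore $\mathcal C_d$ is compact and doubling, has diameter $1$, and satisfies $\mathcal N(r)\asymp r^{-d}$.

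**Theorem 12.** *There is a function $f\in\mathcal L$ on $\mathcal C_d$ with the following properties.*

i) *Any distance polynomial within $\varepsilon>0$ of $f$ has degree at least $d\log_2(1/\varepsilon)-C$, where $C=C(d)$.*

ii) *For every regular profile $K$, there is $\varepsilon_0=\varepsilon_0(d,K)>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and every landmark measure $\nu$,*

$$A_k(\varepsilon,f)\ge\exp\Big(\frac d2\log^2\frac1\varepsilon\Big).$$

*Proof.* Let $s_n(x):=(-1)^{x_1+\dots+x_n}$ and

$$f:=\frac{1-\theta}2\sum_{n\ge1}\lambda_ns_n.$$

If $x$ and $y$ first differ at index $i$, then $|f(x)-f(y)|\le(1-\theta)\sum_{n\ge i}\lambda_n=\lambda_i$. Hence $f\in\mathcal L$.

Let $\pi_0$ be the uniform product measure and $\sigma_n:=s_n\pi_0$. Then $\|\sigma_n\|_{TV}=1$, and by orthogonality $\int f\,\mathrm d\sigma_n=\frac{1-\theta}2\lambda_n$.

Fixing the digits after the $n$-th gives an affine cube with edge lengths $\lambda_1,\dots,\lambda_n$. The measure $\sigma_n$ is an average of the parity measures of these cubes. By Lemma 11, it annihilates distance polynomials of degree less than $n$, and

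$$\|M_k(\sigma_n)\|\le(n+2)^{Cn}\,\theta^{n(n-1)/2}. \tag{5}$$

It suffices to treat small $\varepsilon$. Let $n$ be the largest integer with $\frac{1-\theta}2\lambda_n\ge2\varepsilon$, so that $n=d\log_2(1/\varepsilon)+O(1)$. Any $h$ with $\|f-h\|_\infty\le\varepsilon$ satisfies $\int h\,\mathrm d\sigma_n\ge\varepsilon$, which proves i). If $h\in H$, then (5) gives

$$\log\|h\|_H\ge\frac{\log2}{2d}\,n^2-O(n\log n)=\Big(\frac d{2\log2}-o(1)\Big)\log^2\frac1\varepsilon,$$

uniformly in $\nu$. Since $\log2<1$, this proves ii). ∎

The measure $\nu$ may depend on $\varepsilon$ and on $f$. In particular, the bound applies to $k_q$, $k_*$ and $\hat k$. The form of (3) is optimal too. The probability measures $(1\pm s_n)\pi_0$ are at Wasserstein distance at least $(1-\theta)\lambda_n$, while (5) bounds the distance between their embeddings by $e^{-cn^2}$ for large $n$.

On $[0,1]$ with its usual metric, distance polynomials of degree one already include all continuous piecewise affine functions. The next result shows that a bi-Lipschitz change of metric is enough to produce the worst case.

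**Corollary 13.** *Let $(X,d_0)$ be a compact metric space containing a bi-Lipschitz copy of $\mathcal C_d$, for instance $[0,1]^D$ with $D>d$. There is a metric of diameter at most $1$ on $X$, bi-Lipschitz equivalent to $d_0$, for which the conclusions of Theorem 12 hold. The constants $C$ and $\varepsilon_0$ then also depend on $X$.*

*Proof.* For the cube, grouping digits in blocks of length $D$ maps $\mathcal C_d$ onto a product of $D$ Cantor sets of ratio $\theta^D<\frac12$, and this map is bi-Lipschitz.

In general, view $\mathcal C_d$ as a subset of $X$ on which $d_0$ lies between $\gamma$ and $1/\gamma$ times the original metric. Set $\delta(z):=d_0(z,\mathcal C_d)$, $\ell_i:=\gamma\lambda_i$ and $E_i:=\{x\in\mathcal C_d:x_i=1\}$. Note that $d_0(E_i,\mathcal C_d\setminus E_i)\ge\ell_i$. Let $\zeta$ be equal to $1$ on $[0,\frac14]$, to $0$ on $[\frac12,\infty)$, and affine in between. Define

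$$t_i(z):=\zeta\big(d_0(z,E_i)/\ell_i\big),\qquad\Delta(z,z'):=\sum_i\lambda_i|t_i(z)-t_i(z')|.$$

For $x\in\mathcal C_d$ we have $t_i(x)=x_i$, so $\Delta$ extends the metric of $\mathcal C_d$.

We first check that $\Delta\le Cd_0$. Let $r:=d_0(z,z')$. The terms with $\ell_i\le8r$ sum to $O(r)$. If $\ell_i>8r$ and $t_i(z)\ne t_i(z')$, then $d_0(z,E_i)\in[\ell_i/8,5\ell_i/8]$. In that case $d_0(z,\mathcal C_d\setminus E_i)\ge3\ell_i/8$, and so $\delta(z)\in[\ell_i/8,5\ell_i/8]$. This holds for a bounded number of indices $i$, each of which contributes at most $4r/\gamma$.

Now consider the sum of two pseudometrics

$$d_1(z,z'):=\Delta(z,z')+\min\big(d_0(z,z'),\ \delta(z)+\delta(z')\big).$$

We have $d_1\le Cd_0$. Conversely, let $x,x'$ be nearest points of $\mathcal C_d$ to $z,z'$. Then

$$d_0(z,z')\le\delta(z)+\delta(z')+\Delta(x,x')/\gamma\le C\big(\delta(z)+\delta(z')+\Delta(z,z')\big).$$

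Hence $d_0\le Cd_1$, whichever term attains the minimum.

For $x\in\mathcal C_d$ and any $z\in X$,

$$d_1(x,z)=\delta(z)+\sum_i\lambda_i|x_i-t_i(z)|,$$

which is affine in the binary digits of $x$. The cubes used in Theorem 12 are therefore affine cubes of $(X,d_1)$.

Multiply $d_1$ and $f$ by the same constant in $(0,1]$, so that the diameter is at most $1$. Extend $f$ to an element of $\mathcal L$ by McShane's theorem and truncation. The proof of Theorem 12 now applies, with $n$ changed by $O(1)$. ∎

### 3.3 A Diverging Error Term

The space $H$ in (1) depends on the covering. Its kernel is $k_q$, with the basis and the scale $q$ of [Tan25, Proposition 9]. That choice gives $\nu$-mass exactly $1/J$ to the Voronoi cell of each centre. The norm in (1) can then grow faster than $\rho_0$ decreases.

**Proposition 14.** *Fix $n\ge3$ and a regular profile for which (1) is defined. Let $X$ be the disjoint union of $[0,1]$ and of $\{0,1\}^n$ with the normalised Hamming metric, all distances between the two parts being $1$. Let $f(x)=(-1)^{x_1+\dots+x_n}$ on $\{0,1\}^n$ and $f=0$ on $[0,1]$. For every $\varepsilon<1$ and every $\eta$-covering with $\eta<1/n$,*

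$$\rho_0\,\|h[\varepsilon,f]\|_H\ge c\,(1-\varepsilon)\,\eta^{1-n/2},\qquad c=c(n,K).$$

*Proof.* Each point of $\{0,1\}^n$ must be a centre, and its Voronoi cell is a singleton. Hence $\nu(\{0,1\}^n)=2^n/J$. Covering the interval requires $J\ge1/(2\eta)$.

The set $\{0,1\}^n$ is an affine cube. Its vectors $b_i$ are bounded by $1$ and vanish on $[0,1]$, so $\|b_i\|^2\le2^{n+1}\eta$. Its parity measure satisfies $\int f\,\mathrm d\sigma=1$. Lemmas 4 and 11 give $\|h[\varepsilon,f]\|_H\ge c(1-\varepsilon)\eta^{-n/2}$. Finally, $\rho_0\ge c\eta$ for both types of profile. ∎

This space is doubling and $f$ is Lipschitz. By Corollary 9, the true approximation error of $\hat k$ is $O(\eta)$, although the bound (1) diverges.

## 4 The Cost of Geometric Weights

### 4.1 The Worst-Case Dependence on $q$

Let $\mathcal U_d$ be the set of binary sequences with the ultrametric $\theta^{i-1}$, where $i$ is the first index at which two sequences differ. It is bi-Lipschitz equivalent to $\mathcal C_d$, so it satisfies the assumptions of i) below.

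**Theorem 15.** *Let $K$ be a regular profile and $d>0$.*

i) *Let $X$ be $\Lambda$-doubling with $\mathcal N(r)\le C_0r^{-d}$ for $r\le1$, and take a greedy basis. For all $q\ge q_0>1$ and $\varepsilon\in(0,\frac12]$,*

$$A_{k_q}(\varepsilon)\le q^{C\varepsilon^{-d}},\qquad C=C(\Lambda,C_0,d,q_0,K).$$

ii) *On $\mathcal U_d$, there is $f\in\mathcal L$ such that, for every basis, every $q>1$ and all $0<\varepsilon\le\varepsilon_0(d)$,*

$$A_{k_q}(\varepsilon,f)\ge c\,q^{c\varepsilon^{-d}},\qquad c=c(d,K).$$

*Proof.* **Proof of i).** Landmarks at fine scales are now expensive, so we use a polynomial that has low degree in them. Build the tree of Section 2.1 with depth $n$, root $x_0$ and $Y_i=G(r_i)$. Choose an integer $L$ with $2Be^{-L/200}\le\frac14$, and set $l_i:=L(n-i)$ for $0\le i<n$.

Given $z\in X$, descend the tree at random as follows. At a word $w$ of length $i$, draw for each letter $a$ a sample of $l_i$ independent signs with mean $u^w_a(z)$. Then append the first letter whose empirical mean is smallest. By Hoeffding's inequality, all the empirical means are accurate to $\frac1{10}$, except with probability at most $2Be^{-l_i/200}\le4^{-(n-i)}$. When they are accurate, the chosen letter is good.

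Let $\mathbf w$ be the final word. If all its letters are good, Lemma 6 gives $d_X(z,y_{\mathbf w})\le4r_n$. If the first letter that is not good is chosen at a word of length $i$, it gives $d_X(z,y_{\mathbf w})\le14r_i$. For $f\in\mathcal L$, the function $p(z):=\mathbb E f(y_{\mathbf w})$ therefore satisfies

$$\|f-p\|_\infty\le4r_n+\sum_{i<n}14r_i\,4^{-(n-i)}\le18r_n.$$

Summing over the outcomes of the signs writes $p$ as a combination of products of factors $(1\pm u^w_a)/2$, with coefficients in $[-1,1]$. Thus $p$ is a distance polynomial of degree at most $B\sum_il_i\le Cn^2$.

A sign drawn at a word of length $i$ involves only landmarks of index less than $\mathcal N(r_{i+1})$. The norms $[\cdot]_\nu$ of its two possible factors sum to at most

$$1+[u^w_a]_\nu\le1+2^i(1-q_0^{-2})^{-1/2}q^{\mathcal N(r_{i+1})}\le q^{C2^{di}}.$$

By submultiplicativity,

$$\log_q[p]_\nu\le C\sum_{i<n}(n-i)2^{di}\le C2^{dn}.$$

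Lemma 5 gives $A_{k_q}(C2^{-n})\le e^{Cn^3}q^{C2^{dn}}$, and the first factor is absorbed because $q\ge q_0$. It remains to take the least $n\ge1$ with $C2^{-n}\le\varepsilon$.

**Proof of ii).** The function $f(z):=\sum_i\lambda_iz_i$ belongs to $\mathcal L$. Let $n\ge1$ be the largest integer with $\lambda_{n+1}\ge4\varepsilon$, so that $2^n\asymp\varepsilon^{-d}$.

Among the $2^n$ cylinders obtained by fixing the first $n$ digits, one contains none of the first $2^n-1$ points of the basis. Its $\nu$-mass is at most $q^{-2(2^n-1)}$. Take $z,z'$ in this cylinder that differ only in the digit $n+1$. Every point outside the cylinder is equidistant from $z$ and $z'$, so

$$\|\varphi(z)-\varphi(z')\|\le\theta^nq^{-(2^n-1)}.$$

Any two distinct points form an affine cube of dimension $1$. If $h\in H$ and $\|f-h\|_\infty\le\varepsilon$, Lemma 11 gives

$$\tfrac12(1-\theta)\theta^n\le|h(z)-h(z')|\le C\|h\|_H\,\theta^nq^{-(2^n-1)}.$$

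Hence $\|h\|_H\ge c\,q^{2^n-1}$. ∎

On $\mathcal U_d$ with a greedy basis, passing from $k_q$ to $k_*$ changes only the weights. It lowers the cost from $q^{\Theta(\varepsilon^{-d})}$ to at most $\exp(C\log^2(1/\varepsilon))$.

### 4.2 A Lower Bound on Every Space

Geometric weights carry a cost even on the most favourable spaces. The proof counts the features of significant size, which are indexed by integer partitions.

**Theorem 16.** *Let $K$ be a Gaussian profile, or a Taylor profile with infinite radius of convergence, and let $q>1$. For every compact metric space of diameter at most $1$, every basis, and every $\varepsilon>0$ with $N:=\mathcal N(4\varepsilon)\ge2$,*

$$A_{k_q}(\varepsilon)\ge c\,\varepsilon\,q^{\frac1{14}\log^2(N-1)},\qquad c=c(q,K).$$

*Proof.* Write $\varphi_n:=\sqrt{1-q^{-2}}\,q^{-n}d_X(\cdot,x_n)$. For both types of profile,

$$k_q(x,y)=g(x)g(y)\,K_0\Big(\sum_n\varphi_n(x)\varphi_n(y)\Big),$$

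where $0<g\le1$ and $K_0(t)=\sum_ma_mt^m$ is entire with non-negative coefficients. Expanding over finitely supported multi-indices gives

$$k_q(x,y)=\sum_\alpha\Phi_\alpha(x)\Phi_\alpha(y),\qquad\Phi_\alpha:=g\sqrt{a_{|\alpha|}\,|\alpha|!/\alpha!}\,\prod_n\varphi_n^{\alpha_n}.$$

Set $\omega(\alpha):=\sum_n(n+1)\alpha_n$. Since $\sum_nq^{n+1}\varphi_n^2\le q+1$, we have for every $L\ge0$

$$\sum_{\omega(\alpha)>L}\Phi_\alpha^2\le q^{-L}\sum_\alpha q^{\omega(\alpha)}\Phi_\alpha^2\le q^{-L}K_0(q+1). \tag{6}$$

The classical generating-function bound for partitions gives

$$\#\{\alpha:\omega(\alpha)\le L\}\le\inf_{t>0}e^{tL}\prod_{j\ge1}\frac1{1-e^{-tj}}\le\inf_{t>0}e^{tL+\pi^2/(6t)}=e^{\pi\sqrt{2L/3}}.$$

Choose $L:=\frac3{2\pi^2}\log^2(N-1)$, so that this number is at most $N-1$. On a $4\varepsilon$-separated set of $N$ points, there is then a signed measure $\sigma$ with $\|\sigma\|_{TV}=1$ that annihilates every $\Phi_\alpha$ with $\omega(\alpha)\le L$. By (6) and Jensen's inequality,

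$$\|M_{k_q}(\sigma)\|^2=\sum_\alpha\Big(\int\Phi_\alpha\,\mathrm d\sigma\Big)^2\le q^{-L}K_0(q+1).$$

The function $2\varepsilon\operatorname{sign}(\sigma)$ on the separated set extends to some $f\in\mathcal L$, and $\int f\,\mathrm d\sigma=2\varepsilon$. Lemma 4 yields $A_{k_q}(\varepsilon,f)\ge\varepsilon\,q^{L/2}K_0(q+1)^{-1/2}$. We conclude using $\frac3{4\pi^2}>\frac1{14}$. ∎

For these profiles, the cost of $k_q$ is thus at least $\exp(c\log^2(1/\varepsilon))$ for small $\varepsilon$ on every space with $\mathcal N(r)\ge cr^{-d}$. Up to the constant in the exponent, this is already the worst possible cost of $k_*$ on a doubling space with a greedy basis.
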